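\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\symif}{\mathrel{:\!-}}
\newcommand{\DAC}{Datalog$^{AC}$}
\newcommand{\cert}{\mathrm{certain}}
\newcommand{\bit}{\mathrm{bit}}

\begin{document}
\begin{frontmatter}
\title{Semi-interval Queries over All Views with Comparisons:\\ A Decidable Trichotomy for Rewritings and Certain Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study answering queries using views defined by conjunctive queries with arithmetic comparisons (CQACs), over the rationals and under the open world assumption. Afrati and Damigos showed that a query with closed left semi-interval comparisons and one closed right semi-interval comparison has, for every set of CQAC views, a maximally contained rewriting (MCR) in Datalog with comparisons. We determine exactly which semi-interval queries have this property.

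Let $Q$ be a finite union of CQACs that never compares two nondistinguished variables. We prove that exactly one of three cases holds, and that the case is decidable. Either $Q$ has a nonrecursive MCR for every finite set of CQAC views; or it always has an MCR in Datalog with comparisons and sometimes needs recursion; or, for some views, it has no such MCR and its certain answers are coNP-complete in data complexity. The third case occurs for a query with just two open left semi-interval comparisons, which answers a question of Afrati and Damigos. We also prove that, for each fixed $Q$ as above, testing whether a given CQAC is contained in $Q$ is in PTIME or coNP-complete.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A conjunctive query with arithmetic comparisons (CQAC) consists of relational subgoals and of comparisons (ACs) such as $X\le 5$ or $X<Y$. When a database is visible only through views, a query is answered by its \emph{certain answers}, the tuples that it returns on every database compatible with the view instance. The usual way to compute them is to evaluate a \emph{maximally contained rewriting} (MCR). In the presence of comparisons, an MCR may need recursion~\cite{ALM}, and certain answers may be coNP-hard~\cite{AbD}.

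A left semi-interval (LSI) comparison has the form $X\le c$ (closed) or $X<c$ (open), where $c$ is a constant. Right semi-interval (RSI) comparisons are symmetric. The main theorem of Afrati and Damigos on rewritings \cite[Theorems 12.1 and 15.1]{AD} concerns queries with closed LSIs and one closed RSI. Such a query has, for \emph{every} set of CQAC views, an MCR in Datalog with comparisons (\DAC), so its certain answers are computable in polynomial time. They expect this to fail for general semi-interval queries, and they leave open the case of queries that use only LSIs.

We replace their sufficient condition by a decidable condition that is both necessary and sufficient. A \emph{generalized semi-interval (GSI) query} is a finite union of CQACs in which no AC compares two nondistinguished variables. It may have any number of open or closed LSIs and RSIs, disequations $X\ne c$, and comparisons with head variables. Joins and constants in its relational subgoals are unrestricted.

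\begin{theorem}\label{thm:main}
Let $Q$ be a GSI query. Over the rationals and under the open world assumption, exactly one of the following holds, and there is an algorithm that determines which.
\begin{enumerate}
\item For every finite set of CQAC views, $Q$ has an MCR that is a finite union of CQACs.
\item For every finite set of CQAC views, $Q$ has an MCR in \DAC. For some such set, it has no MCR that is a finite union of CQACs.
\item For some finite set of CQAC views, $Q$ has no MCR in \DAC, and deciding its certain answers is coNP-complete in data complexity.
\end{enumerate}
The views that witness cases 2 and 3 can be chosen without constants. They use one unary relation besides the relations of $Q$.
\end{theorem}

The theorem uses no complexity assumption. If $\mathrm{P}\ne\mathrm{NP}$, it implies that the rewriting language of~\cite{AD} is complete in the following sense: a GSI query whose certain answers are in PTIME for all CQAC views, by whatever algorithm, has a \DAC{} MCR for all CQAC views. Table~\ref{tab} compares the results.

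\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|p{4.1cm}|p{1.9cm}|p{3.0cm}|p{2.1cm}|}\hline
\textbf{Query} & \textbf{CQAC views} & \textbf{Result} & \textbf{Reference}\\\hline\hline
closed LSIs, one closed RSI & all & \DAC{} MCR & \cite[15.1]{AD}\\\hline
closed LSIs, one open RSI & restricted constants & \DAC{} MCR & \cite[15.6(i)]{AD}\\\hline
\textbf{every GSI query} & all & decidable trichotomy & Thm.~\ref{thm:main}\\\hline
GSI; closed LSIs and one further AC per disjunct & all & \DAC{} MCR & Thm.~\ref{thm:horn}\\\hline
a query with two open LSIs & some & no \DAC{} MCR; coNP-complete & Thm.~\ref{thm:olsi}\\\hline
\end{tabular}
\caption{MCRs and certain answers for semi-interval queries.}\label{tab}
\end{table}

Besides Theorem~\ref{thm:main}, our contributions are the following.
\begin{itemize}
\item We enlarge the class of \cite[Theorem 15.1]{AD} by an explicit syntactic condition that puts no restriction on the views (Theorem~\ref{thm:horn}).
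\item We answer the question about LSI queries negatively (Theorem~\ref{thm:olsi}). The same example shows that parts (ii) and (iii) of \cite[Theorem 15.6]{AD} need a further hypothesis.
\item We show that, unless $\mathrm{P}=\mathrm{NP}$, the trichotomy does not extend to all CQACs (Proposition~\ref{prop:sharp}).
\item We prove a PTIME/coNP-complete dichotomy for containment in a fixed GSI query (Theorem~\ref{thm:cont}).
\end{itemize}

The proof attaches finite constraint languages to the query. The difficulty is to turn an arbitrary constraint instance back into a view instance. Different view facts cannot share a hidden value, and reusing a hidden value inside one fact creates unintended matches of the query. We therefore give each occurrence of a constraint variable its own hidden values and join them by a long chain of $\le$ comparisons. Along the chain, the position relative to the constants of the query changes only a few times, so some stretch of the chain behaves like a single value. Comparisons also explain why there is no case between Datalog and coNP-hardness. A language beyond Datalog expresses linear equations, comparisons add implications, and together these express all circuits.

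Sections~\ref{sec:rel} and~\ref{sec:pre} contain related work and preliminaries. Section~\ref{sec:cells} defines the constraint languages. Section~\ref{sec:hard} proves the lower bounds, Section~\ref{sec:mcr} builds the rewritings, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Section~\ref{sec:classes} treats particular classes of queries, and Section~\ref{sec:cont} treats containment.

\section{Related work}\label{sec:rel}

\textit{CQAC containment:} The problem was introduced by Klug~\cite{Klug} and is $\Pi^p_2$-complete~\cite{Meyden}. Classes of semi-interval queries for which it is in NP are given in \cite{Klug,ALM,AD}. Sternbach and Cohen~\cite{SC} reduce the number of test databases needed. Our containment result is of a different kind, as it fixes the containing query.

\textit{Rewritings and certain answers:} Expanding view facts into tables with unknown values goes back to \cite{AbD,DG}. Recursive MCRs for semi-interval queries were introduced by Afrati, Li and Mitra~\cite{ALM} and extended to all CQAC views in~\cite{AD}, which is the work closest to ours. A connection between views and constraint satisfaction was found for regular path queries in~\cite{CGLV}.

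\textit{Classifications of data complexity:} Lutz and Wolter~\cite{LW} fix an ontology and quantify over all queries; we fix a query and quantify over all views. Hernich, Lemos and Wolter~\cite{HLW} prove a PTIME/coNP dichotomy for patterns of comparisons over DL-Lite ontologies. There the relational part of the query varies, whereas we classify individual queries. Gerasimova et al.~\cite{GKKPZ} study individual queries under a covering axiom, which resembles a split of the values at one constant.

\textit{Forbidden patterns:} Taking the allowed colourings of small structures as constraint relations, and splitting a problem into connected parts, are ideas of Feder and Vardi~\cite{FV}. With views, the colours belong to facts, as in the logic GMSNP~\cite{BCLW}. For such problems the hard step is the reduction back from constraint satisfaction; see~\cite{BFHP} for a recent dichotomy for forbidden cliques. Our reduction for this step relies on the comparisons in the views.

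\section{Preliminaries}\label{sec:pre}

\subsection{Queries, views and rewritings}

A database is a finite set of facts with values in $\Rat$. An AC has the form $u\,\theta\,v$, where $u,v$ are variables or constants and $\theta\in\{<,\le,=,\ne,\ge,>\}$. A CQAC has at least one relational subgoal, and each of its variables occurs in one. Head variables are \emph{distinguished}, and heads may contain constants. A \emph{match} of a CQAC is an assignment that makes its body true. A \DAC{} program is a Datalog program without negation whose rules are CQACs. For convenience, we count $0$ among the constants of every query. We write $[m]=\{1,\dots,m\}$.

A view is a named CQAC. Sets of views are finite, and views may use relations that the query does not mention. A view instance $\I$ is \emph{consistent} if $\I\subseteq\V(D)$ for some database $D$. In this case
\[\cert(Q,\I)=\bigcap\{Q(D):\I\subseteq\V(D)\}.\]
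A query $R$ over the views is a \emph{contained rewriting} if $R(\I)\subseteq\cert(Q,\I)$ for all consistent $\I$. It is an \emph{MCR} if, in addition, it contains every contained CQAC rewriting on all consistent instances. A \emph{finite MCR} is an MCR that is a finite union of CQACs.

The \emph{order type} of a tuple over a finite set $K\subseteq\Rat$ is the conjunction of all ACs that hold among its entries and the elements of $K$. Two tuples have the same order type if and only if an automorphism of $(\Rat,<)$ that fixes $K$ maps one to the other. The next lemma is essentially in \cite[Section 10.1]{AD}.

\begin{lemma}\label{lem:mcr}
Every entry of a certain answer occurs in $\I$, $Q$ or $\V$. A query $R$ is an MCR if and only if $R(\I)=\cert(Q,\I)$ for all consistent $\I$.
\end{lemma}
\begin{proof}
Let $K^*$ be the set of constants of $Q$ and $\V$. Automorphisms that fix $K^*$ commute with taking certain answers. A certain answer with an entry outside $\I$ and $K^*$ would thus give infinitely many certain answers, which is impossible.

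Let $t\in\cert(Q,\I)$. Form a CQAC with head $t$ and body $\I$, turning the values outside $K^*$ into variables and adding their order type over $K^*$. Each match of it extends to an automorphism that fixes $K^*$, so it is a contained rewriting. It returns $t$ on $\I$, hence so does every MCR. The remaining implications hold by definition.
\end{proof}

For fixed $Q$ and $\V$, certain answers are in coNP. Indeed, to refute an answer it suffices to guess values for the nondistinguished variables of each view fact, and only their order type matters.

For a GSI query $Q$ and a tuple $\bar a$, the \emph{specialization} $Q_{\bar a}$ is the Boolean query ``$\bar a\in Q(D)$''. It is obtained by unifying each head with $\bar a$ and evaluating the ground ACs. Every remaining AC compares a variable with a constant.

\subsection{Constraint satisfaction}

A \emph{template} $\Gamma$ is a finite set of relations on a finite set $A$. An \emph{instance} is a finite set of constraints $R(x_1,\dots,x_k)$ with $R\in\Gamma$. Its \emph{degree} is the largest number of constraints that contain one variable. The template has \emph{bounded width} if a Datalog program defines its unsatisfiable instances. It has \emph{finite duality} if a finite union of conjunctive queries does.

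A \emph{polymorphism} is an operation on $A$ that, applied coordinatewise, preserves all relations of $\Gamma$. A subset of $A$ is \emph{closed} if all polymorphisms preserve it. A nonempty relation preserved by all polymorphisms is definable by a conjunctive query with equality over $\Gamma$~\cite{Geiger}.

In all our templates, any given value can be forced on a variable by constraints on that variable alone. Hence all polymorphisms are idempotent: $f(x,\dots,x)=x$. An idempotent operation is a \emph{weak near-unanimity operation} (WNU) if $f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y)$. We use the following known results.

\begin{theorem}\label{thm:bw}
Let $\Gamma$ be a template whose polymorphisms are all idempotent.
\begin{enumerate}
\item[(a)] \emph{\cite{BK,LZ,KKVW}} $\Gamma$ has bounded width if and only if it has WNU polymorphisms $v$ and $w$, of arities $3$ and $4$, with $v(y,x,x)=w(y,x,x,x)$.
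\item[(b)] \emph{\cite{BK,Val,Sz}} Otherwise there are a closed set $B$, a finite abelian group $G$ and a nonconstant map $\chi:B\to G$ with the following property. For each $n$-ary polymorphism $f$ there are endomorphisms $r_1,\dots,r_n$ of $G$, summing to the identity, such that $\chi(f(b_1,\dots,b_n))=\sum_j r_j(\chi(b_j))$ on $B$.
\end{enumerate}
\end{theorem}

Part (b) says that some quotient of a subalgebra is affine or has only projections. In the latter case one takes $G=\mathbb{Z}_2$.

Binary operations $f,g$ on $A$ are \emph{linked} if
\[(h_1(a_1,b_1),\dots,h_k(a_k,b_k))\in R\]
for all $R\in\Gamma$, all $\bar a,\bar b\in R$ and all $h_1,\dots,h_k\in\{f,g\}$. A \emph{link} is a sequence $f_0,\dots,f_n$, $n\ge1$, that leads from the first projection to the second and in which consecutive operations are linked. The following test is due to Larose, Loten and Tardif~\cite{LLT}. We include the argument because we need the bound on the degree.

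\begin{lemma}\label{lem:link}
If $\Gamma$ has a link, then it has finite duality. Otherwise there is $d$ such that, for every $n$, some unsatisfiable instance of degree at most $d$ has no unsatisfiable subset with fewer than $n$ constraints.
\end{lemma}
\begin{proof}
Let $f_0,\dots,f_n$ be a link. By \cite[Lemma 2.4]{LLT}, it suffices to bound the diameter of the minimal unsatisfiable instances, where variables are adjacent if they share a constraint. Suppose that such an instance $P$ has constraints $e,e'$ whose variables are at distance at least $n$. Let $s$ solve $P\setminus\{e'\}$ and let $t$ solve $P\setminus\{e\}$. Let $j(x)$ be the minimum of $n$ and the distance from $x$ to the variables of $e$. The assignment $x\mapsto f_{j(x)}(s(x),t(x))$ agrees with $s$ on $e$ and with $t$ on $e'$. It satisfies the other constraints because consecutive operations are linked. This is a contradiction.

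If there is no link, take a variable for each value $f_j(a,b)$, where $0\le j\le n$ and $a,b\in A$, and write the constraints saying that $f_0,\dots,f_n$ is a link. This instance is unsatisfiable, and its degree is bounded independently of $n$. Given fewer than $n$ of its constraints, there is $j<n$ such that none of them involves both $f_j$ and $f_{j+1}$. They are satisfied by taking the first projection for $f_0,\dots,f_j$ and the second for the rest.
\end{proof}

\section{Reasoning with Cells}\label{sec:cells}

In Sections~\ref{sec:cells}--\ref{sec:mcr} we fix a nonempty finite set $K\subseteq\Rat$ and a number $q$. The queries $Q$ and $U$ are Boolean GSI queries with constants in $K$ and at most $q$ relational subgoals per disjunct.

\subsection{Cells and comparisons}

The \emph{cells} are the points of $K$ and the maximal open intervals of $\Rat\setminus K$. They form a linearly ordered set $C$. For $c\in K$, the truth of $a\,\theta\,c$ depends only on the cell of $a$, so we also write $x\,\theta\,c$ for a cell $x$. We write $x\mathrel{\#}y$ unless $x$ and $y$ are one and the same point. A map on values is \emph{cell-preserving} if it keeps every value in its cell. Composing a match with such a map gives the following fact.
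\begin{quote}
$(*)$\quad If $U$ is true on $D$ and a cell-preserving map sends the facts of $D$ to facts of $D'$, then $U$ is true on $D'$.
\end{quote}

We call unknown values \emph{nulls}. Let $\gamma$ be a satisfiable finite set of ACs over nulls and rationals, written with $\le$ and $\ne$ only. Its \emph{order graph} has an edge $u\to v$ for each AC $u\le v$, and for all rationals $u<v$ that occur in $\gamma$. Terms on a common cycle are equal in every solution. We \emph{reduce} $\gamma$ by identifying such terms and then deleting the ground ACs and the ACs $z\le z$. The order graph becomes acyclic, and no AC $z\ne z$ arises.

Let $\sigma$ assign a cell to each null, and to each rational its own cell. The \emph{cell condition} of $u\le v$ is $\sigma(u)\le\sigma(v)$, and that of $u\ne v$ is $\sigma(u)\mathrel{\#}\sigma(v)$. The cells of any solution of $\gamma$ satisfy these conditions.

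\begin{lemma}\label{lem:real}
Let $\gamma$ be reduced and let $\sigma$ satisfy its cell conditions. Then $\gamma$ has a solution with cells $\sigma$ in which the nulls in open cells have pairwise distinct values outside any prescribed finite set.
\end{lemma}
\begin{proof}
Extend the order graph to a linear order. It lists the rationals increasingly. In each open cell, place the nulls so that the terms of the cell increase strictly in this order. Density allows this and lets us avoid a finite set. An AC between two terms of one open cell holds by construction. Every other AC holds by its cell condition.
\end{proof}

\subsection{The templates of a query}

\begin{definition}
An \emph{$m$-table} is a sequence $T=(T_1,\dots,T_k)$ of nonempty sets of atoms, called \emph{blocks}, with at most $q$ atoms in total. The atoms use the relations of the query, and their arguments are rationals and nulls. No null occurs in two blocks. Each null has a \emph{label} in $[m]$. Labels may repeat, even within a block.
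\end{definition}

Let $\bar s=(s_1,\dots,s_k)$ with $s_j\in C^m$. A valuation of the nulls \emph{follows} $\bar s$ if it puts each null of $T_j$ with label $i$ in the cell $s_j(i)$. It is \emph{generic} if the nulls in open cells get pairwise distinct values that do not occur in $T$. Let $T[\bar s]$ be the database given by a generic valuation that follows $\bar s$. Every valuation that follows $\bar s$ gives a cell-preserving image of $T[\bar s]$. By $(*)$, the relation
\[R_T=\{\bar s: U\text{ is false on }T[\bar s]\}\]
is well defined. It does not change when the rationals of $T$ are renamed by a cell-preserving injection.

\begin{definition}
The template $\Gamma_m(U)$ has domain $C^m$. It consists of the relations $R_T$ for all $m$-tables $T$, and of the unary \emph{comparison relations}
\[\{s:s(i)\le s(j)\},\qquad\{s:s(i)\mathrel{\#}s(j)\},\qquad\{s:s(i)\,\theta\,c\},\]
for all $i,j\in[m]$, all $c\in K$ and all $\theta$.
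\end{definition}

There are finitely many $m$-tables up to renaming, so $\Gamma_m(U)$ is finite and computable. Every singleton is an intersection of comparison relations.

\begin{lemma}\label{lem:relabel}
Let $R\in\Gamma_m(U)$ have arity $k$, and let $h_1,\dots,h_k:[m]\to[m']$. Then $\{(u_1,\dots,u_k):(u_1\circ h_1,\dots,u_k\circ h_k)\in R\}$ belongs to $\Gamma_{m'}(U)$.
\end{lemma}
\begin{proof}
In block $j$ of a table, replace each label $i$ by $h_j(i)$. In a comparison relation, apply $h_1$ to the indices.
\end{proof}

\subsection{Connected factors}

Databases are \emph{separated} if any two of them share only values in $K$. A query is \emph{connected} if, whenever it is false on each of finitely many separated databases, it is false on their union.

\begin{lemma}\label{lem:factor}
From a satisfiable $Q$ one can compute connected queries $U_1,\dots,U_r$ such that $Q\equiv U_1\wedge\dots\wedge U_r$. Moreover, for each $j$ there is a database $D_j$ on which $U_j$ is false and every other $U_i$ is true.
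\end{lemma}
\begin{proof}
Split each disjunct of $Q$ into cases according to the cells of its variables, and discard the cases that violate an AC. Replace a variable in a point cell by that constant, and confine every other variable to its open cell by ACs. Each case is a conjunction of \emph{components}, obtained by grouping the atoms that are connected through shared variables. A ground atom is a component by itself. The variables take values outside $K$, so a match of a component in a union of separated databases lies in one of them. Hence every union of components is connected.

By distributivity, $Q$ is a conjunction of unions of components. As long as some conjunct is implied by another one, delete it. This test is effective: by $(*)$, a component implies a query exactly when the query is true on a generic instance of the component. In the end, for all $i\ne j$, some database satisfies $U_i$ but not $U_j$. Let $D_j$ be a union of separated cell-preserving copies of these databases.
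\end{proof}

We call $U_1,\dots,U_r$ the \emph{factors} of $Q$. The query $Q$ is certain on a view instance if and only if all its factors are.

\section{Hardness Results}\label{sec:hard}

In this section $Q$ is satisfiable, $U=U_j$ is one of its factors, $D_j$ is given by Lemma~\ref{lem:factor}, and $\Gamma_m=\Gamma_m(U)$. We prove the following theorem.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] If some $\Gamma_m$ has no link, then $Q$ has no finite MCR for some set of CQAC views without constants.
\item[(b)] If some $\Gamma_m$ does not have bounded width, then, for some set of CQAC views without constants, the certain answers of $Q$ are coNP-hard and $Q$ has no \DAC{} MCR.
\end{enumerate}
\end{theorem}

\subsection{From constraints to view instances}

\begin{lemma}\label{lem:views}
For all $m$ and $d$ there are a finite set $\V$ of CQAC views without constants and a polynomial-time algorithm as follows. Given an instance $P$ over $\Gamma_m$ of degree at most $d$, the algorithm outputs a view fact $F_{x,S}$ for each variable $x$ and each nonempty set $S$ of constraints that contain $x$. For every $P'\subseteq P$, the view instance
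\[\I(P')=\{F_{x,S}:S\subseteq P'\}\]
is consistent, and $Q$ is certain on it if and only if $P'$ is unsatisfiable.
\end{lemma}
\begin{proof}
Fix a \emph{pattern} for each relation of $\Gamma_m$. For $R_T$ it is the table $T$. For a comparison relation it is one block holding one AC: either $z\le z'$ or $z\ne z'$, with two distinct nulls labelled $i$ and $j$, or $z\,\theta\,c$, with $z$ labelled $i$. Let $N=m|C|$.

\textbf{Construction of the gadgets.} For each constraint $R(x_1,\dots,x_k)$ of $P$ and each $(\ell_1,\dots,\ell_k)\in[N]^k$, make a copy of the pattern of $R$. The copy has fresh nulls. Its rationals outside $K$ are renamed injectively, within their cells, to values that occur neither in other copies nor in $D_j$. Assign the $t$-th block of the copy to the variable $x_t$, at \emph{level} $\ell_t$.

For each $x$, choose a linear order $\prec$ on the nulls assigned to $x$. It lists them by increasing level, and has $z\prec z'$ in every copy of a pattern $z\le z'$. The gadget $G_{x,S}$ consists of
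\begin{itemize}
\item the blocks assigned to $x$ that come from constraints in $S$;
\item the \emph{chain ACs} $z\le z'$, for all nulls $z\prec z'$ of these blocks that have the same label;
\item the facts of $D_j$.
\end{itemize}
If the ACs of $G_{x,S}$ are unsatisfiable, we call the gadget \emph{exceptional} and replace it by a fixed database on which $Q$ is true.

\textbf{Construction of the views.} In $G_{x,S}$, turn the rationals into head variables and the nulls into nondistinguished variables. Add a subgoal $dom(X)$ for each variable $X$, where $dom$ is a new relation. This defines a view without constants. Let $F_{x,S}$ be its fact whose arguments are the original rationals. The size of a gadget is bounded in terms of $Q$, $m$ and $d$, so a fixed finite set $\V$ contains all these views up to renaming.

Since $Q$ does not mention $dom$, we may assume that $dom$ holds all values in use. Then $F_{x,S}\in\V(D)$ says that some valuation of the nulls satisfies the ACs of $G_{x,S}$ and sends its atoms into $D$. Every gadget has satisfiable ACs, so $\I(P')$ is consistent.

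\textbf{If $P'$ has a solution, then $Q$ is not certain.} Let $x\mapsto s_x$ be a solution, and let $S_x$ be the set of constraints of $P'$ that contain $x$. Give each null with label $i$ that is assigned to $x$ a value in the cell $s_x(i)$. In open cells choose these values globally fresh and, for each $x$, strictly increasing along $\prec$. The chain ACs then hold. So do the ACs copied from comparison constraints in $S_x$, because $s_x$ satisfies these constraints and because of the choice of $\prec$. Thus no $G_{x,S}$ with $S\subseteq S_x$ is exceptional, and the one valuation serves all of them.

The resulting database $D$ satisfies $\I(P')\subseteq\V(D)$. Apart from $dom$, it is contained in a union of separated databases, namely $D_j$ and copies of $T[s_{x_1},\dots,s_{x_k}]$ for the constraints $R_T(x_1,\dots,x_k)$ of $P'$. The query $U$ is false on each of them and is connected. Hence $U$, and therefore $Q$, is false on $D$.

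\textbf{If $Q$ is not certain, then $P'$ has a solution.} We may assume $P'\ne\emptyset$. Let $\I(P')\subseteq\V(D)$ with $Q$ false on $D$. Then no gadget of $\I(P')$ is exceptional, and $D_j\subseteq D$. All other factors are therefore true on $D$, so $U$ is false on $D$.

For each variable $x$ of $P'$, fix a valuation that witnesses $F_{x,S_x}\in\V(D)$. By the chain ACs, the cells of the nulls with label $i$ are nondecreasing along $\prec$. They increase at most $|C|-1$ times, so at most $|C|-1$ levels contain two nulls with label $i$ in different cells. As $N>m(|C|-1)$, there is a level $\ell(x)$ at which, for every $i$, all nulls with label $i$ lie in one cell. Call this cell $s_x(i)$, choosing it arbitrarily if there is no such null.

For a constraint $R(x_1,\dots,x_k)$ of $P'$, consider its copy for the levels $(\ell(x_1),\dots,\ell(x_k))$. On this copy the chosen valuations follow $\bar s=(s_{x_1},\dots,s_{x_k})$. If the pattern is an AC, then this AC holds, and so $\bar s\in R$. If the pattern is a table $T$, then a cell-preserving map sends $T[\bar s]$ into $D$. By $(*)$, $U$ is false on $T[\bar s]$, and again $\bar s\in R$.
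\end{proof}

\subsection{From unbounded width to circuits}

\begin{lemma}\label{lem:circuit}
Suppose that $\Gamma_m$ does not have bounded width. Then there are a number $d$ and a polynomial-time algorithm as follows. Given a Boolean circuit $H$ with inputs $y_1,\dots,y_n$, it outputs an instance $P_0\cup\{e_1,\dots,e_n\}$ over $\Gamma_{2m}$ of degree at most $d$. For each $J\subseteq[n]$, the instance $P_J=P_0\cup\{e_t:t\in J\}$ is satisfiable if and only if $H$ accepts an input with $y_t=0$ for all $t\in J$.
\end{lemma}
\begin{proof}
\textbf{A parity gadget.} Take $B$ and $\chi$ from Theorem~\ref{thm:bw}(b), and shrink $B$ to a minimal closed set on which $\chi$ is not constant. Two elements of $B$ differ in some coordinate $i$. They are separated by a condition $s(i)<c$ or $s(i)\le c$ with $c\in K$. For $s\in C^m$, let $\bit(s)=0$ if this condition holds, and $\bit(s)=1$ otherwise.

Both $\bit(s)=0$ and $\bit(s)=1$ define comparison relations. They therefore split $B$ into nonempty proper closed subsets $B_0$ and $B_1$. By minimality, $\chi$ has a constant value $g$ on $B_0$ and a constant value $g+\delta$ on $B_1$, where $\delta\ne0$. For a polymorphism $f$ with endomorphisms $r_t$, and for arguments $b_t\in B$, we obtain
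\[\bit(f(\bar b))\,\delta=\sum_t\bit(b_t)\,r_t(\delta).\]
Taking exactly one argument in $B_1$ shows that $r_t(\delta)\in\{0,\delta\}$. Let $L=\{t:r_t(\delta)=\delta\}$. If $|L|\ge2$, taking exactly two arguments in $B_1$, at positions in $L$, shows that $2\delta\in\{0,\delta\}$, so $2\delta=0$. Whatever the size of $L$, it follows that $\bit(f(\bar b))=\sum_{t\in L}\bit(b_t)\bmod 2$. Hence all polymorphisms preserve
\[E=\{(a,b,c)\in B^3:\bit(a)\oplus\bit(b)\oplus\bit(c)=0\}.\]
So $E$ is defined by a conjunctive query with equality over $\Gamma_m$. Eliminate the equalities by identifying variables. The three free variables stay distinct, since any two coordinates differ in some tuple of $E$.

\textbf{A Boolean system.} We may assume that $H$ has only $\wedge$ and $\neg$ gates. We describe its accepting computations by equations $x\oplus y\oplus z=0$, pins $x=0$ and $x=1$, and inequalities $x\le y$. With auxiliary variables, equations and pins express sums and negation. A gate $z=x\wedge y$ is expressed by
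\[z\le x,\qquad z\le y,\qquad x\le x\oplus y\oplus z.\]
Add the optional pins $y_t=0$. Then give each occurrence of a variable its own copy, and join consecutive copies $x,x'$ by $x\oplus x'\oplus w=0$ and $w=0$, with $w$ fresh. Now each variable occurs in at most three conditions, and the inequalities involve disjoint pairs of variables.

\textbf{The instance.} Let the variables range over $C^m$. Replace each equation by a fresh copy of the definition of $E$, each pin by the corresponding condition on $\bit$, and each inequality $x\le y$ by $x(i)\le y(i)$. Applying $\bit$ to a solution solves the Boolean system. Conversely, fix $b_0\in B_0$ and $b_1\in B_1$. A Boolean solution with $0,1$ replaced by $b_0,b_1$ extends to a solution, because $b_0(i)<b_1(i)$.

The condition $x(i)\le y(i)$ on two variables need not be a constraint over $\Gamma_m$. We therefore merge each such pair into one variable over $C^{2m}$, whose two halves stand for $x$ and $y$. Every other variable becomes the first half of a variable over $C^{2m}$. The inequality becomes the comparison relation $s(i)\le s(m+i)$. All other constraints become constraints over $\Gamma_{2m}$ by Lemma~\ref{lem:relabel}. The degree is bounded, and the optional pins give $e_1,\dots,e_n$.
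\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

(a) Take $d$ from Lemma~\ref{lem:link} and $\V$ from Lemma~\ref{lem:views}. Suppose that $R$ is a finite MCR with at most $r$ relational subgoals per disjunct. Let $P$ be the unsatisfiable instance of Lemma~\ref{lem:link} for $n=rd+1$. By Lemma~\ref{lem:mcr}, $R$ is true on $\I(P)$. A match uses at most $r$ facts $F_{x,S}$. The union $P'$ of their sets $S$ has at most $rd$ constraints, and $R$ is true on $\I(P')$. So $P'$ is unsatisfiable, a contradiction.

(b) Take $d$ from Lemma~\ref{lem:circuit}, and take $\V$ from Lemma~\ref{lem:views} for $2m$ and $d$. The map $H\mapsto\I(P_0)$ reduces circuit unsatisfiability to certain answers.

To exclude \DAC{} we use monotone circuits, following Afrati, Cosmadakis and Yannakakis~\cite{ACY}. Razborov~\cite{Raz} proved that, for a suitable $k=k(n)$, no monotone circuits of polynomial size decide whether an $n$-vertex graph has a $k$-clique. Let $H$ read the edge bits of a graph and a set of vertices, and accept if the set is a $k$-clique. If $J$ indexes the non-edges of a graph, then $Q$ is certain on $\I(P_J)$ exactly when the graph has no $k$-clique.

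All the instances $\I(P_J)$ are subsets of one instance of polynomial size. The presence of each fact is a small disjunction of conjunctions of bits ``$t\in J$''. Suppose that there is a \DAC{} MCR. Ground its rules over its constants and the values of this instance, evaluate the ACs, and unroll the fixpoint computation. This gives a monotone circuit of polynomial size that decides the absence of a $k$-clique from the non-edge bits. Its dual decides the presence of a $k$-clique from the edge bits, contradicting Razborov's theorem.\qed

\section{Finding MCRs}\label{sec:mcr}

In this section $U$ need not be connected.

\begin{theorem}\label{thm:upper}
Let $\V$ be a set of CQAC views, each with at most $m$ variables, $m\ge1$. If $\Gamma_m(U)$ has bounded width, then $U$ has a \DAC{} MCR. If $\Gamma_m(U)$ has finite duality, then $U$ has a finite MCR. In both cases the MCR uses only the constants in $K$ and in $\V$.
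\end{theorem}
\begin{proof}
Let $K^*$ consist of $K$ and the constants of $\V$, and let $\I$ be consistent. For $F\in\I$, unify $F$ with the head of its view and turn the remaining variables into nulls private to $F$. The resulting ACs are satisfiable. Reduce them, make the same identifications in the relational atoms, and label the nulls injectively in $[m]$. Let $\gamma_F$ be the ACs and $E_F$ the atoms so obtained. We make all choices depend only on the view and on the order type of $F$ over $K^*$.

\textbf{The instance $P(\I)$.} Its variables are the facts of $\I$, and it has two kinds of constraints.
\begin{itemize}
\item Each cell condition of $\gamma_F$ is imposed on $F$. It is either vacuous or a comparison relation. For example, if $a$ lies in the open cell $(c,c')$, then the condition of $z\le a$ is $s(i)<c'$, where $i$ is the label of $z$, and that of $z\ne a$ is vacuous.
\item For distinct facts $F_1,\dots,F_k$ and each $m$-table $T$ with $T_t\subseteq E_{F_t}$ for all $t$, there is the constraint $R_T(F_1,\dots,F_k)$.
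\end{itemize}

We claim that $U$ is certain on $\I$ if and only if $P(\I)$ is unsatisfiable. Suppose that $\I\subseteq\V(D)$ and $U$ is false on $D$. Each $F$ has a valuation that satisfies $\gamma_F$ and sends $E_F$ into $D$. Let $s_F\in C^m$ record its cells, with arbitrary cells at unused labels. The cell conditions hold, and the table constraints hold by $(*)$.

Conversely, let $F\mapsto s_F$ be a solution. Apply Lemma~\ref{lem:real} to the facts one after another, avoiding $K^*$, the values of $\I$, and all values chosen earlier. The union $D$ of the images of the sets $E_F$ satisfies $\I\subseteq\V(D)$. A match of $U$ in $D$ would use the images of at most $q$ atoms. Grouped by the facts they come from, these atoms form a table on which the valuation is generic. The constraint of that table would be violated. This proves the claim.

\textbf{The rewriting.} Whether $R(F_1,\dots,F_k)$ belongs to $P(\I)$ depends only on the views of the $F_t$ and on the order type of all their arguments over $K^*$. So the constraints with relation $R$ are defined by finitely many bodies
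\begin{equation}\label{eq:body}
v_1(\bar X_1),\dots,v_k(\bar X_k),\ \tau,
\end{equation}
where the $v_t$ are views and $\tau$ is an order type.

Take a Datalog program for unsatisfiability over $\Gamma_m(U)$, and transform each rule in all of the following ways. Choose a view for each variable, and replace the variable by a tuple of variables of that arity. Index each intensional predicate by the views chosen for its arguments. Replace each atom with a relation $R$ of the template by one of the bodies~\eqref{eq:body} for $R$ and the chosen views.

On $\I$, the new program performs exactly the derivations of the old one on $P(\I)$. It is an MCR by the claim and Lemma~\ref{lem:mcr}. The same transformation turns a finite union of conjunctive queries into a finite union of CQACs.
\end{proof}

\section{Proof of the Trichotomy}\label{sec:proof}

\subsection{One template suffices}

Theorems~\ref{thm:lower} and~\ref{thm:upper} involve all $m$, because views can be arbitrarily large. We reduce them to a single value by a variant of the indicator construction~\cite{JCG}.

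\begin{lemma}\label{lem:lift}
Let $M=|C|^4$. If $\Gamma_M(U)$ has bounded width, then so does every $\Gamma_m(U)$. If $\Gamma_M(U)$ has a link, then so does every $\Gamma_m(U)$.
\end{lemma}
\begin{proof}
Identify $[M]$ with $C^4$. The four projections $p_1,\dots,p_4:C^4\to C$ are then elements of $C^M$. For each set $S\subseteq C^m$ with $1\le r\le4$ elements, fix an enumeration $t_1,\dots,t_r$, and put $t_j=t_1$ for $r<j\le4$. Define $h_S:[m]\to[M]$ and $\iota_S:S\to C^M$ by
\[h_S(i)=(t_1(i),\dots,t_4(i)),\qquad \iota_S(t_j)=p_j\quad(j\le r).\]
Then $\iota_S(s)\circ h_S=s$ for all $s\in S$. For an operation $f$ on $C^M$ of arity $n\le4$, define an operation on $C^m$ by
\[\hat f(s_1,\dots,s_n)=f(\iota_S(s_1),\dots,\iota_S(s_n))\circ h_S,\qquad S=\{s_1,\dots,s_n\}.\]

Take $n$ tuples of a $k$-ary relation $R\in\Gamma_m(U)$, and let $S_j$ be the set of their $j$-th entries. Let $R'\in\Gamma_M(U)$ be the relation given by Lemma~\ref{lem:relabel} for $h_{S_1},\dots,h_{S_k}$. Applying $\iota_{S_j}$ in each coordinate $j$ turns the tuples into tuples of $R'$. If $f$ is a polymorphism, it maps these to a tuple of $R'$. Composing the entries of that tuple with the maps $h_{S_j}$ gives a tuple of $R$, which is the value of $\hat f$. So $\hat f$ is a polymorphism. The same argument, with $f$ or $g$ chosen in each coordinate, shows that $\hat f,\hat g$ are linked whenever $f,g$ are.

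The construction takes projections to projections, and hence links to links. In each identity of Theorem~\ref{thm:bw}(a), both sides have the same set $S$ of arguments. So these identities pass from $v,w$ to $\hat v,\hat w$.
\end{proof}

\subsection{Head variables}

\begin{lemma}\label{lem:head}
Let $Q$ be a GSI query and let $K^*$ be the set of constants of $Q$ and $\V$. Suppose that every $Q_{\bar a}$ has a \DAC{} MCR whose constants lie in $K^*$ or in $\bar a$. Then $Q$ has a \DAC{} MCR. The same holds for finite MCRs.
\end{lemma}
\begin{proof}
For each order type $\tau$ over $K^*$, choose a tuple $\bar a$ of that type and an MCR of $Q_{\bar a}$. Replace the entries of $\bar a$ outside $K^*$ by variables $\bar Z$, and pass $\bar Z$ as extra arguments to all intensional predicates. Add $\tau$ to each rule. Also add, in all possible ways, one view atom for each variable of $\bar Z$, with that variable in one position and fresh variables elsewhere. Let the program return the tuple that corresponds to $\bar a$.

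By invariance under automorphisms that fix $K^*$, this program returns the certain answers of type $\tau$ whose entries lie in $\I$ or $K^*$. By Lemma~\ref{lem:mcr} there are no others. Take the union over the finitely many $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose one tuple $\bar a$ of each order type over the constants of $Q$. Every specialization is the image of a chosen one under an automorphism of $(\Rat,<)$. Unsatisfiable specializations have the empty union as an MCR. For each satisfiable $Q_{\bar a}$, let $K$ consist of the constants of $Q$ and the entries of $\bar a$. Compute the factors $U$ of $Q_{\bar a}$ and their templates $\Gamma_M(U)$. Test each of these finitely many templates for bounded width, using Theorem~\ref{thm:bw}(a), and for a link. Both tests are finite searches.

Suppose that some template does not have bounded width. Theorem~\ref{thm:lower}(b) applies to the corresponding $Q_{\bar a}$. An MCR of $Q$ would give an MCR of $Q_{\bar a}$, in the same language, by selecting $\bar a$. Hence case 3 holds.

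Otherwise all $\Gamma_m(U)$ have bounded width, by Lemma~\ref{lem:lift}. For any views, Theorem~\ref{thm:upper} gives a \DAC{} MCR of each factor. Their conjunction is an MCR of the specialization, and Lemma~\ref{lem:head} gives one of $Q$. If every tested template also has a link, the same argument with Lemma~\ref{lem:link} gives a finite MCR, and case 1 holds. If some template has no link, case 2 holds by Theorem~\ref{thm:lower}(a).

The cases exclude each other because a finite union of CQACs is a \DAC{} program.
\end{proof}

\section{Particular Classes of Queries}\label{sec:classes}

The case of a query is not determined by its comparisons alone. Suppose that each disjunct of a GSI query has one relational subgoal. With $q=1$, all relations of the templates are unary, so the two projections are linked. The query is then in case 1, whatever its ACs are.

\subsection{Closed LSIs and one further comparison}

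\begin{theorem}\label{thm:horn}
Let $Q$ be a GSI query. Suppose that in each disjunct, among the ACs that contain a nondistinguished variable $X$, all but at most one have the form $X\le t$ or $X=t$, where $t$ is a constant or a head variable. Then $Q$ has a \DAC{} MCR for every finite set of CQAC views.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:head}, it suffices to show that every $\Gamma_m(Q_{\bar a})$ has bounded width. For a cell $x$, let $x^\circ=x$ if $x$ is open, and let $x^\circ$ be the open cell just below $x$ otherwise. Define
\[w_n(x_1,\dots,x_n)=\begin{cases}x_1&\text{if }x_1=\dots=x_n,\\ (\max_j x_j)^\circ&\text{otherwise.}\end{cases}\]
The value $y=w_n(\bar x)$ lies between $\min_j x_j$ and $\max_j x_j$. For $c\in K$ we therefore have:
\begin{enumerate}
\item[(i)] if $y$ is a point, then every $x_j$ equals $y$;
\item[(ii)] if $y\le c$, then every $x_j\le c$;
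\item[(iii)] if $y\,\theta\,c$, then some $x_j\,\theta\,c$; and if every $x_j\,\theta\,c$, then $y\,\theta\,c$.
\end{enumerate}
The operation is also monotone. Let $x_j\le x'_j$ for all $j$. If $y$ is open, then $y=(\max_jx_j)^\circ\le(\max_jx'_j)^\circ\le w_n(\bar x')$. If $y$ is a point $c$, then every $x'_j\ge c$, and (iii) applies. Thus $w_n$, acting coordinatewise on $C^m$, preserves the comparison relations; for $\#$ use (i).

Now let $\bar s^1,\dots,\bar s^n\in R_T$ and $\bar s=w_n(\bar s^1,\dots,\bar s^n)$. Send the value of each null in $T[\bar s]$ to its value in $T[\bar s^j]$, and fix $K$ and the rationals of $T$. By (i) this map is well defined, and it sends facts to facts. Suppose that a disjunct has a match in $T[\bar s]$. For every $j$, the image of the match satisfies the relational subgoals and, by (i) and (ii), the ACs $X=c$ and $X\le c$. By (iii) it satisfies the one remaining AC for some $j$. This contradicts $\bar s^j\in R_T$.

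So $w_n$ is a polymorphism. Its value depends only on the set of its arguments, so $w_3$ and $w_4$ satisfy Theorem~\ref{thm:bw}(a).
\end{proof}

This contains Theorems 12.1, 15.1 and 15.6(i) of~\cite{AD}, the last without its condition on the views. The statement with $\ge$ in place of $\le$ follows by symmetry.

\begin{example}
As in~\cite{ALM}, recursion can be necessary. Let
\[Q()\symif e(A,B),\,p(A,X),\,p(B,Y),\,X\ge5,\,Y\le5,\]
with views that expose $e$, $p$, and the first column of $p$. Consider an $e$-path whose first node has $p$-value $6$, whose last node has $p$-value $4$, and whose other nodes have unknown $p$-values. Then $Q$ is certain. After any edge is deleted it is not: give the value $6$ to the nodes before the gap and $4$ to those after it. So there is no finite MCR, and $Q$ is in case 2.
\end{example}

\subsection{Only LSIs in the query}

\begin{theorem}\label{thm:olsi}
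The following query is in case 3:
\begin{align*}
Q()\symif{}& r(A_1,A_2,A_3,A_4,Z,W),\ p(A_1,X),\ p(A_2,Y),\\
& p(A_3,Z),\ p(A_4,W),\ X<5,\ Y<7.
\end{align*}
So are the queries obtained by adding $A_1\ge0$ or $A_1>0$.
\end{theorem}
\begin{proof}
We encode a clause with two positive and two negative literals, as in Schaerf's $2{+}2$-SAT~\cite{Sch}. The argument is the same for all three queries. Let $K=\{0,5,7\}$ and $q=5$, and let $T$ be the $1$-table with blocks
\[\{r(1,2,3,4,5,7),\,p(1,z_1)\},\quad\{p(2,z_2)\},\quad\{p(3,z_3)\},\quad\{p(4,z_4)\}.\]
Let $z_1,z_3$ range over the two cells $(0,5)$ and $\{5\}$, and let $z_2,z_4$ range over $(5,7)$ and $\{7\}$. In each pair write $0$ for the open cell and $1$ for the point. Then $Q$ is true on $T[\bar s]$ only for $\bar s=0011$.

The query is false on a union of separated copies of the other fifteen databases, because the first four values of an $r$-fact confine a match to one copy. So some factor $U$ is false on all fifteen. It is true on $T[0011]$, since $Q$ implies $U$. Thus, in $\Gamma_1(U)$, the relation $R_T$ restricts to $\{0,1\}^4\setminus\{0011\}$.

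Both pairs of cells are closed sets. Fixing $z_2=0$ and $z_3=1$ gives the implication $z_4\to z_1$. Fixing $z_1=0$ and $z_4=1$ gives $z_3\to z_2$. Hence polymorphisms preserve the bijection between the two pairs, and act on both as the same Boolean operation.

A ternary Boolean WNU is conjunction, parity, disjunction or majority. The first two map $1011,0111,1111$ to $0011$. Disjunction maps $0001,0010,0000$ to $0011$, and majority maps $1011,0111,0001$ to $0011$. So $\Gamma_1(U)$ has no ternary WNU polymorphism, and Theorems~\ref{thm:bw}(a) and~\ref{thm:lower}(b) apply.
\end{proof}

Parts (ii) and (iii) of \cite[Theorem 15.6]{AD} assert a \DAC{} MCR for open LSIs and one RSI, provided that the constants are distinct and are not shared with closed semi-interval ACs in the view definitions. The two extended queries of Theorem~\ref{thm:olsi} meet these conditions, since our views have no constants. These two parts therefore do not hold as stated. The reason is that a view AC $X\le Y$ acts as $X\le5$ once the view instance gives $Y$ the value $5$.

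\subsection{Comparisons between nondistinguished variables}

\begin{proposition}\label{prop:sharp}
The query
\[Q()\symif r(A_1,A_2,A_3),\,p(A_1,X),\,p(A_2,Y),\,p(A_3,Z),\,X\le Y,\,X\le Z\]
has PTIME certain answers for every finite set of CQAC views. For some view it has no \DAC{} MCR.
\end{proposition}
\begin{proof}
We use two results of Bodirsky and K\'ara~\cite{BoK}. First, satisfiability over $\Rat$ is in PTIME for conjunctions of ACs between variables and of clauses
\[(u_1=v_1\wedge\dots\wedge u_k=v_k)\to(x>y\vee x>z).\]
Second, no Datalog program defines the unsatisfiable sets of constraints $x>y\vee x>z$.

Expand a view instance into atoms and ACs over nulls and rationals. The query is false under a valuation exactly when one such clause holds for each choice of an $r$-atom and three $p$-atoms. The rationals can be replaced by variables that are constrained to lie in the same order. This gives the first assertion.

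Let the view $v(A_1,A_2,A_3)$ have the relational subgoals of $Q$ as its body. Then $Q$ is certain on $\I$ if and only if the constraints $x_a>x_b\vee x_a>x_c$, for $v(a,b,c)\in\I$, are unsatisfiable. Suppose that a \DAC{} program $\Pi$ defines this property. We eliminate its ACs.

Given a nonempty $\I$, colour the rationals above all constants of $\Pi$ with the values of $\I$, so that each colour is dense. Let $\I^*$ consist of all triples whose colours form a fact of $\I$. Every finite part of $\I^*$ maps homomorphically to $\I$, and $\I$ embeds in $\I^*$. Derivations are finite, so $\Pi$ accepts $\I^*$ if and only if it accepts $\I$.

By a back-and-forth argument, whether $\Pi$ derives a tuple on $\I^*$ depends only on its colours and on its order type over the constants. Split each intensional predicate by order type. Split each rule by the order types that satisfy its ACs and in which each variable equals a constant or exceeds all constants; the arguments of $v$ must exceed all constants. Identify equal variables, and drop the ACs and the constant arguments. By density, any colours can be realized in any strict order. So this Datalog program, run on $\I$, simulates $\Pi$ on $\I^*$. This contradicts the second result.
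\end{proof}

\section{Containment in a Fixed Query}\label{sec:cont}

\begin{theorem}\label{thm:cont}
For each fixed GSI query $Q$, the following problem is in PTIME or is coNP-complete: given a CQAC $Q'$, determine whether $Q'$ is contained in $Q$. There is an algorithm that, given $Q$, selects an alternative that holds.
\end{theorem}
\begin{proof}
Membership in coNP follows by guessing an order type for the variables of $Q'$. For a factor $U$ of a satisfiable specialization of $Q$, let $m_0\ge2$ bound the number of nulls in a table. Let $\Delta(U)$ be the template on $C$ that consists of the unary relations of $\Gamma_{m_0}(U)$, read as $m_0$-ary relations. By Lemma~\ref{lem:relabel} and the choice of $m_0$, an instance over $\Delta(U)$ with $m$ variables is the same as a set of unary constraints over $\Gamma_m(U)$ on one variable. Up to isomorphism there are finitely many templates $\Delta(U)$. We test them for bounded width.

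Suppose that all have it. Containment holds if and only if $Q'_{\bar a}$ is contained in $Q_{\bar a}$ for one $\bar a$ of each order type over the constants of both queries. There are polynomially many types, since the arity is fixed. The cases where a specialization is unsatisfiable are immediate. Otherwise regard $Q'_{\bar a}$ as a Boolean view, and let $\I$ be its single fact. Then $Q'_{\bar a}$ is contained in a factor $U$ exactly when $U$ is certain on $\I$. The instance $P(\I)$ in the proof of Theorem~\ref{thm:upper} has one variable and polynomially many unary constraints. It can be built and solved in polynomial time as an instance over $\Delta(U)$.

Now suppose that $\Delta(U)$ does not have bounded width, for a factor $U$ of $Q_{\bar a}$. The proof of Lemma~\ref{lem:circuit} applies with domain $C$. No merging is needed, because $x\le y$ is itself a constraint over $\Delta(U)$. So satisfiability over $\Delta(U)$ is NP-hard.

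Given an instance with $m$ variables, read it as a set $S$ of unary constraints over $\Gamma_m(U)$ on one variable $x$. The gadget $G_{x,S}$ of Lemma~\ref{lem:views} has $m|C|$ copies of each constraint, so it can be built in polynomial time. Let $Q'$ have this gadget and its $dom$ subgoals as its body, with the rationals kept as constants, and let its head be $\bar a$. The two directions in the proof of Lemma~\ref{lem:views} show that $Q'$ is contained in $Q$ if and only if $S$ is unsatisfiable.
\end{proof}

\section{Conclusions}

For queries that do not compare two nondistinguished variables, we have determined when finite MCRs and when \DAC{} MCRs exist for all CQAC views. Every remaining query of this kind has coNP-complete certain answers for some views.

Three questions are not answered here. Theorem~\ref{thm:main} quantifies over all views, and a query in case 3 may still be easy for particular ones; we do not classify individual pairs of a query and a set of views. Our decision procedure is an exhaustive search, and we have not determined the complexity of the classification problem. Finally, Proposition~\ref{prop:sharp} shows that a classification of all CQACs must account for polynomial-time algorithms beyond \DAC.

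\end{document}
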